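# ON THE BEST CONSTANT IN FINITE-DIMENSIONAL MINIMAX ESTIMATION OF A LINEAR FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear functional of a signal from a known convex class is estimated in Gaussian white noise under squared loss. Affine estimates are minimax up to the Ibragimov–Khasminskii constant $\mu^*\approx1.247$. We prove that there is a constant $\mu$, $1<\mu<\mu^*$, with the following properties. For each $\eta>0$, one finite list of functions, applied to a bounded number of linear statistics found by convex programming, gives estimates that are minimax up to the factor $\mu+\eta$ over every convex class. No bounded number of linear statistics chosen in advance can guarantee a factor below $\mu$. The same constant is the limiting worst-case loss of lower bounds from $k$-dimensional subfamilies as $k\to\infty$. For bounded functionals on $l_p$-bodies, $1<p<\infty$, the corresponding constant is $1$. The numerical value of $\mu$ is not determined.

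**Key words.** linear functional, minimax risk, hardest subfamily, nonlinear estimate, convex programming, fractional derivative

## 1. Introduction

Let
$$X_j=\theta_j+\varepsilon\xi_j,\qquad j=1,2,\dots, \tag{1.1}$$
where the $\xi_j$ are independent standard Gaussian variables and $\theta$ lies in a known convex class. We wish to estimate $L(\theta)=\sum s_j\theta_j$.

The case of $s_j=j^{-1/2}$ and a Sobolev ellipsoid of smoothness $\beta$ corresponds to a derivative of order $-\frac12$. Golubev and Enikeeva [7] studied it as a model of the Wicksell problem. They bounded the minimax risk from above using one linear statistic, and from below using a one-dimensional subfamily. The bounds have the same leading term but differ by $\varepsilon^2\beta^{-1}\log\pi$, that is, in the very term needed to choose among efficient estimates. The exact second term is expressed in [7] through another infinite-dimensional minimax problem.

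The general theory rests on the same two devices. Ibragimov and Khasminskii [9], Donoho and Liu [4], and Donoho [3] showed that they determine the minimax risk over a convex class up to a factor $\mu^*$, which is at most $5/4$ by [5]. The estimate is affine and is found by convex programming. Analogues for other observation models, with larger constants, are given in [11] and [14]. Sacks and Strawderman [16] improved on linear estimates in particular problems. General algorithms for minimax estimates, such as [8], require a subroutine that maximizes a nonconcave risk function over the class. We know of no earlier construction by convex programming with a factor below $\mu^*$ for all convex classes.

The natural way to narrow the gap is to use $k$ linear statistics and $k$-dimensional subfamilies, with $k$ independent of the class, the functional, and the noise level. This paper finds the limit of that approach. As $k\to\infty$, the worst-case losses of the upper bound and of the lower bound tend to the same number $\mu$. They do not accumulate: the worst ratio of the two bounds also tends to $\mu$. We show that $1<\mu<\mu^*$ and that convex programming attains every factor above $\mu$. For $l_p$-bodies, including the ellipsoids of [7], the gap closes completely.

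The result is structural. We obtain no numerical value for $\mu$ and no rate of convergence to it, and the list of functions in our construction is far too long for practical use.

Several ideas come from elsewhere. Attaining an unknown optimal ratio by reduction to instances of bounded size is in the spirit of Raghavendra and Steurer [15]. The proof that $\mu>1$ combines the two-point prior of [1], moment matching (see [13]), and a telescoping sum suggested by the counterexamples of Enflo [6] and Davie [2] to the approximation problem.

## 2. Statement of the problem and main results

Let $H$ be a separable Hilbert space with norm $|\cdot|$. A *problem* is a nonempty convex set $\Theta\subset\mathbf R\times H$. For an unknown point $(l,\theta)\in\Theta$ we observe
$$X=\theta+\xi,$$
where $\xi$ is standard white noise, and we estimate $l$. Model (1.1) is represented by the points $(L(\theta)/\varepsilon,\theta/\varepsilon)$. Indirect observations are covered too, since $l$ need not be a function of $\theta$.

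For any $S\subset\mathbf R\times H$ put
$$r(S)=\inf_{\hat l}\sup_{(l,\theta)\in S}\mathbf E_\theta(\hat l-l)^2 .$$
For an orthogonal projection $P$ write $P\Theta=\{(l,P\theta):(l,\theta)\in\Theta\}$. Define
$$\underline r_k(\Theta)=\sup_{S\subset\Theta,\ \dim S\le k}r(S),\qquad 
\overline r_k(\Theta)=\inf_{\operatorname{rank}P\le k}r(P\Theta),$$
where $\dim$ is the affine dimension. The first quantity is the best lower bound from a $k$-dimensional subfamily. The second is the best risk of an arbitrary function of $k$ linear statistics chosen before the data are seen. Clearly $\underline r_k\le r\le\overline r_k$. Taking suprema over all problems with $0<r<\infty$, set
$$\mu_k'=\sup\frac{r}{\underline r_k},\qquad \mu_k''=\sup\frac{\overline r_k}{r},\qquad \mu_k=\sup\frac{\overline r_k}{\underline r_k}.$$
These sequences are nonincreasing.

Let $\rho(t)$ be the minimax risk for the mean of $\mathcal N(\theta,1)$ when $|\theta|\le t$. It is known (see [9], [5]) that $\rho(t)\sim t^2$ as $t\to0$, that $\rho(t)\to1$ as $t\to\infty$, and that
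$$1<\mu^*=\sup_{t>0}\frac{t^2}{(1+t^2)\rho(t)}\le\frac54 .$$
By this definition, affine estimates cannot guarantee a factor below $\mu^*$ even on segments.

**THEOREM 1.** *The sequences $\mu_k'$, $\mu_k''$, and $\mu_k$ have a common limit $\mu$, and*
$$1<\mu\le\mu_2<\mu^*.$$

The definition of $\overline r_k$ involves a nonconvex search over projections. The next theorem replaces it by finitely many convex problems.

**THEOREM 2.** *For every $k\ge1$ and $\eta>0$ there is a finite list of polyhedra $F_j\subset\mathbf R\times\mathbf R^{k+1}$ and functions $\varphi_j:\mathbf R^{k+1}\to\mathbf R$, depending only on $k$ and $\eta$, with the following property. Given a problem $\Theta$ and $\sigma>0$, consider the system*
$$\|T\|\le1,\qquad (l/\sigma+c,\ T\theta+z)\in F_j\quad\text{for all }(l,\theta)\in\Theta \tag{2.1}$$
*for a linear map $T:H\to\mathbf R^{k+1}$, a vector $z$, and a number $c$. If $\sigma^2>\overline r_k(\Theta)$, it is solvable for some $j$. For any $\sigma$, $j$, and any solution, the estimate*
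$$\hat l=\sigma\Big(\mathbf E\big[\varphi_j\big(TX+z+(I-TT^*)^{1/2}\xi'\big)\mid X\big]-c\Big), \tag{2.2}$$
*where $\xi'$ is an independent standard Gaussian vector, has risk at most $(1+\eta)\sigma^2$ on $\Theta$.*

System (2.1) is convex: each inequality defining $F_j$ bounds the support function of $\Theta$ at a vector depending affinely on $T$. If $\Theta$ is a finite-dimensional polyhedron, linear programming duality turns (2.1) into a semidefinite system of size polynomial in the description of $\Theta$. The number $\overline r_k$ lies between $4A/5$ and $A$, where $A$ is the minimax affine risk (Lemma 1). Hence it is enough to try $O(1/\eta)$ values of $\sigma$.

Together with Theorem 1, this shows that one finite list gives any prescribed factor above $\mu$ for all convex classes. No fixed $k$ gives a factor below $\mu$, because $\mu_k''\ge\mu$.

On $l_p$-bodies the same estimates come arbitrarily close to the minimax risk.

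**THEOREM 3.** *Let $1<p<\infty$, $1/p+1/q=1$, $a_j>0$, and $\sum|s_j/a_j|^q<\infty$. Put*
$$\Theta=\Big\{\Big(\sum s_j\theta_j,\ \theta\Big):\ \theta\in l_2,\ \sum|a_j\theta_j|^p\le1\Big\}.$$
*There is an absolute constant $C$ such that $\overline r_k(\Theta)\le(1+\eta)\,\underline r_k(\Theta)$ whenever $0<\eta<1$ and $k\ge C\eta^{-1}\log(2/\eta)$.*

## 3. Reduction to a bounded dimension

### 3.1. Comparison of problems

Randomized estimates are allowed, since by Jensen's inequality they do not change $r$. We use four standard facts.

(a) By the minimax theorem [12], $r(S)$ is the supremum of the Bayes risks of finitely supported priors on $S$.

(b) Call a map $\Phi(l,\theta)=(l+c,T\theta+z)$ with $\|T\|\le1$ a *contraction*. Write $S\to S'$ if some contraction maps $S$ into $S'$. Then $r(S)\le r(S')$, because $TX+z+(I-TT^*)^{1/2}\xi'$ is an observation in the second problem. If $S'\subset\mathbf R\times\mathbf R^k$, this argument gives $\overline r_k(S)\le r(S')$.

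(c) If $S$ is convex, raising the noise level from $1$ to $\lambda$ multiplies the risk by at most $\lambda^2$. Indeed, the new risk is $\lambda^2r(S/\lambda)$, and a translate of $S/\lambda$ lies in $S$.

(d) If $\operatorname{diam}S\le D$ and the Hausdorff distance between $S$ and $S'$ is at most $\delta\le1$, then $|r(S)-r(S')|\le C_D\delta$. Indeed, estimates may be confined to an interval of length $D+2$, and a shift of $\theta$ by $\delta$ changes the law of $X$ by at most $\delta$ in total variation.

Put $\Theta^\circ=(\Theta-\Theta)/2$ and
$$A=A(\Theta)=\sup_{(l,\theta)\in\Theta^\circ}\frac{l^2}{1+|\theta|^2}.$$
This is the supremum of the minimax affine risks of segments in $\Theta$. The first lemma is a form of the theorem of [9] and [3].

**LEMMA 1.** *We have $A\le\mu^*\underline r_1(\Theta)$. If $A<\infty$, there are $h\in H$ and numbers $b,c$ such that*
$$|l-\langle h,\theta\rangle-c|\le b\ \text{ on }\Theta,\qquad b^2+|h|^2\le A.$$
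*In particular, $\overline r_1(\Theta)\le A$.*

*Proof.* A segment with half-difference $(l,\theta)$ has risk $l^2\rho(|\theta|)/|\theta|^2$, or $l^2$ if $\theta=0$. This proves the first claim.

Next, separate $\Theta^\circ$ from the open convex set $\{l>\sqrt{A(1+|\theta|^2)}\}$. This set projects onto all of $H$, so the separating hyperplane has the form $l=\langle h,\theta\rangle+b$. Here $b\ge0$, since $0\in\Theta^\circ$. The inequality $\langle h,\theta\rangle+b\le\sqrt{A(1+|\theta|^2)}$ for all $\theta$ gives $b^2+|h|^2\le A$. The inequality $l-\langle h,\theta\rangle\le b$ on $\Theta^\circ$ says that $l-\langle h,\theta\rangle$ oscillates by at most $2b$ on $\Theta$. ∎

**LEMMA 2.** *For every $k$ and $\eta>0$ there are $D$ and $M$ such that each convex $K\subset\mathbf R\times\mathbf R^k$ with $r(K)\le2$ contains a set $S$ of at most $M$ points with $\operatorname{diam}S\le D$ and $r(S)\ge r(K)-\eta$.*

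*Proof.* Let $R\le2$ be the supremum of $r(S)$ over subsets of $K$ of diameter at most $D$. For $\tau>0$, the vectors $X'=X+\xi'/\tau$ and $X''=X-\tau\xi'$ are independent. With $h,c$ from Lemma 1, let $\tilde x=(\tilde l,\tilde\theta)$ be a point of $\mathbf Z^{k+1}$ nearest to $(\langle h,X'\rangle+c,X')$. At every true point $x\in K$ we have $\mathbf E|\tilde x-x|^4\le C(k,\tau)$.

Intersect $K$ with the ball of radius $D/2$ about $\tilde x$. By (c), there is an estimate based on $X''$ with risk at most $(1+\tau^2)R+\tau$ on this intersection. We may take its values within $D/2$ of $\tilde l$; if the intersection is empty, use $\tilde l$. When $x$ is outside the ball, the error is at most $2|\tilde x-x|$. Therefore
$$r(K)\le(1+\tau^2)R+\tau+16\,C(k,\tau)D^{-2}.$$
Choose $\tau$ small and then $D$ large. Finally, by (d), a subset nearly attaining $R$ can be replaced by a finite net of bounded size. ∎

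### 3.2. An upper bound

The polyhedra in Theorem 2 will be *cylinders*
$$F=\{(l,w,y)\in\mathbf R\times\mathbf R\times\mathbf R^k:\ (l-dw,\,y)\in\Pi\}, \tag{3.1}$$
where $d$ is a number, $\Pi$ is a compact polytope, and $(w,y)$ is the observed part. Contraction into a cylinder has a Helly property that does not depend on the dimension of $H$.

**LEMMA 3.** *Let a cylinder $F$ be defined by $m$ affine inequalities $f_j\le0$. If $\Theta$ is convex and $S\to F$ for every $S\subset\Theta$ with at most $m+1$ points, then $\Theta\to F$.*

*Proof.* Fix $x_0\in\Theta$. Let $\mathcal T$ be the set of contractions with $\Phi x_0\in F\cap\{w=0\}$. It is convex, and compact under pointwise convergence. Since $F$ is invariant under shifts along $(d,1,0)$, any $m$ points of $\Theta$ are mapped into $F$ by some member of $\mathcal T$.

Take finitely many $x_i\in\Theta$. The minimax theorem gives
$$\min_{\Phi\in\mathcal T}\max_{i,j}f_j(\Phi x_i)=\max_{p}\min_{\Phi\in\mathcal T}\sum_{i,j}p_{ij}f_j(\Phi x_i),$$
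where $p$ runs over probability weights. The sum equals $\sum_jp_jf_j(\Phi\bar x_j)$, where $p_j=\sum_ip_{ij}$ and $\bar x_j=\sum_ip_{ij}x_i/p_j\in\Theta$; terms with $p_j=0$ are omitted. There are at most $m$ points $\bar x_j$, so the right-hand side is nonpositive. Compactness of $\mathcal T$ completes the proof. ∎

**LEMMA 4.** *For every $k$ and $\eta>0$ there is a finite family $\mathcal F$ of cylinders, each with $r(F)\le1+\eta$, such that every convex $K\subset\mathbf R\times\mathbf R^k$ with $r(K)\le1$ contracts into a member of $\mathcal F$.*

*Proof.* It suffices to treat bounded $K$. Indeed, in an increasing exhaustion of $K$ by bounded convex sets, infinitely many then contract into the same $F$, and Lemma 3 applies. By (d) we may take $K$ compact.

Let $K_1$ be the projection of $K$ onto $\mathbf R^k$. By John's theorem [10], after a shift and a rotation we have $E\subset K_1\subset kE$, where $E$ is an ellipsoid centered at zero with semiaxes $\lambda_i\ge0$ along the coordinate axes. By Lemma 1, after a shift of $l$,
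$$|l-\langle h,\theta\rangle|\le b\ \text{ on }K,\qquad b^2+|h|^2\le5/4. \tag{3.2}$$

Fix a small $\delta>0$. Call coordinate $i$ *long* if $\lambda_i>\delta^{-2}$, and *short* otherwise. Superscripts $\mathrm L$ and $\mathrm S$ denote the corresponding parts of a vector. Put $g=h^{\mathrm L}$ and $e=g/|g|$, with $e=0$ if $g=0$. Let $d$ be the multiple of $\delta$ with $|g|<d\le|g|+\delta$. Define
$$v=l-\langle g,\theta\rangle,\qquad w=\langle g,\theta\rangle/d,\qquad 
y_i=\begin{cases}\theta_i,& i\text{ short},\\ \theta_i/(\delta\lambda_i),& i\text{ long}.\end{cases}$$

The image of $K$ under $(l,\theta)\mapsto(v,y)$ is convex and lies in a cube depending only on $k$ and $\delta$. Let $\Pi$ be the convex hull of the closed cells of diameter $\delta$, from a fixed cubic grid, that meet this image. Each point of $\Pi$ is within $\delta$ of the image. There are finitely many possible pairs $(d,\Pi)$. Let $F_0$ be the cylinder (3.1). The map $(l,\theta)\mapsto(l,w,y)$ takes $K$ into $F_0$, and $\theta\mapsto(w,y)$ has norm at most $1+\delta$.

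We now bound $r(F_0)$. The linear estimate corresponding to $dw+\langle h^{\mathrm S},y\rangle$ has bias at most $b+2\delta$ and variance at most $(|h|+\delta)^2$. Thus $r(F_0)\le2$ for small $\delta$. By Lemma 2, there is a finite set
$$S=\{(v_j+dw_j,\ w_j,\ y_j)\}\subset F_0$$
with $r(S)\ge r(F_0)-\eta/2$ and diameter at most $D=D(k,\eta)$. Below, the constants in $O(\delta)$ depend only on $D$.

Choose $(l_j,\theta_j)\in K$ whose images are within $\delta$ of $(v_j,y_j)$. Then $(\theta_j-\theta_1)^{\mathrm L}\in\delta(D+2)E$ and $(w_j-w_1)e\in\delta^2DE$. Hence
$$u_j=(w_j-w_1)e-(\theta_j-\theta_1)^{\mathrm L}\in\tau E,\qquad \tau=\delta(2D+2).$$
Since $E\subset K_1$, there are points $(l_j',u_j/\tau)\in K$. By convexity,
$$x_j=\frac{(l_j+\tau l_j',\ \theta_j+u_j)}{1+\tau}\in K .$$
By (3.2), $\tau l_j'=\langle g,u_j\rangle+O(\delta)$. Consequently,
$$\begin{aligned}
l_j+\tau l_j'&=v_j+d(w_j-w_1)+\langle g,\theta_1\rangle+O(\delta),\\
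\theta_j+u_j&=y_j^{\mathrm S}+(w_j-w_1)e+\theta_1^{\mathrm L}+O(\delta).
\end{aligned}$$
So a translate of $\{x_j\}$ is within $O(\delta)$ of the image of $S$ under the contraction $(l,w,y)\mapsto(l,y^{\mathrm S}+we)$. By (b) and (d), $r(S)\le1+O(\delta)$, and therefore $r(F_0)\le1+\eta/2+O(\delta)$.

Divide the observed coordinates of $F_0$ by $1+\delta$ to obtain a cylinder $F$. Then $K\to F$, and (c) gives $r(F)\le1+\eta$ when $\delta=\delta(k,\eta)$ is small enough. ∎

*Proof of Theorem 2.* Take the family from Lemma 4 with $\eta/2$ in place of $\eta$. For each $F_j$ choose an estimate $\varphi_j$ with risk at most $1+\eta$ on $F_j$. Put $\Theta_\sigma=\{(l/\sigma,\theta):(l,\theta)\in\Theta\}$. If $\sigma^2>\overline r_k(\Theta)$, then $r(P\Theta_\sigma)\le1$ for some $P$ of rank at most $k$. Hence $\Theta_\sigma\to P\Theta_\sigma\to F_j$ for some $j$, which is (2.1). The risk bound for (2.2) follows from (b) and Jensen's inequality. ∎

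### 3.3. A lower bound

Projection can create hard subfamilies that the original problem does not have. We show that a suitable projection of bounded rank avoids this.

**LEMMA 5.** *For every $k$ and $\eta>0$ there is $n$ such that each problem with $r(\Theta)=1$ admits a projection $P$ of rank at most $n$ with*
$$r(P\Theta)\le5/4,\qquad \underline r_n(\Theta)\ge\underline r_k(P\Theta)-\eta .$$

*Proof.* Take $D,M$ from Lemma 2 with accuracy $\eta/2$. Consider the $M$-tuples in $\mathbf R\times\mathbf R^k$ with first point zero and diameter at most $D$. Let $\mathcal S$ be a finite $\delta$-net of these tuples in the Euclidean product norm. For $S=((l_i,\theta_i))_{i\le M}\in\mathcal S$, consider the convex sets
$$N(S)=\{((l_i,T\theta_i))_{i\le M}:\|T\|\le1\},\qquad 
\Delta(\Theta)=\{(x_i-x_1)_{i\le M}:x_i\in\Theta\}$$
in $(\mathbf R\times H)^M$. Let $d_S$ be the distance between them. If $d_S>0$, there is a unit vector $((c_i,g_i))_{i\le M}$ whose inner product with every element of $\Delta(\Theta)-N(S)$ is at least $d_S$.

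Let $P$ project onto the span of all these $g_i$, for all $S\in\mathcal S$, and of the vector $h$ from Lemma 1. Its rank is at most $n=M|\mathcal S|+1$, and $r(P\Theta)\le5/4$. Each separating functional takes equal values at corresponding points of $\Delta(\Theta)$ and $\Delta(P\Theta)$. Thus
$$\operatorname{dist}(\Delta(P\Theta),N(S))\ge d_S,\qquad S\in\mathcal S. \tag{3.3}$$

Let $K\subset P\Theta$ be convex with $\dim K\le k$. Lemma 2 gives an $M$-tuple in $K$ with diameter at most $D$ and risk at least $r(K)-\eta/2$. Up to a shift and an isometry of the observed part, it is within $\delta$ of some $S\in\mathcal S$. Then $d_S\le\delta$ by (3.3). So $\Theta$ contains an $M$-tuple within $2\delta$ of a contracted copy of $S$. By (b) and (d),
$$\underline r_n(\Theta)\ge r(K)-\eta/2-O(\delta).$$
Choose $\delta=\delta(k,\eta)$ small and take the supremum over $K$. ∎

**LEMMA 6.** *The limits of $\mu_k'$, $\mu_k''$, and $\mu_k$ coincide.*

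*Proof.* Clearly $\mu_k',\mu_k''\le\mu_k$. Fix $k$ and $\eta$. Rescaling $l$ multiplies all risks by the same number, so we may normalize freely.

First let $r(\Theta)=1$, so that $\underline r_1(\Theta)\ge4/5$. With $n$ and $P$ from Lemma 5,
$$\overline r_n(\Theta)\le r(P\Theta)\le\mu_k'\,\underline r_k(P\Theta)\le\mu_k'(1+2\eta)\,\underline r_n(\Theta).$$
Hence $\lim\mu_n\le(1+2\eta)\mu_k'$.

Now let $\overline r_{k+1}(\Theta)=1+2\eta$. By (b), $\Theta$ contracts into no member of the family $\mathcal F$ from Lemma 4. For each $F\in\mathcal F$, Lemma 3 provides a bounded number of points of $\Theta$ that already fail to contract into $F$. Let $\Theta_0$ be the convex hull of all these points. Its dimension is at most some $n=n(k,\eta)\ge k+1$.

If $r(P\Theta_0)\le1$ for a projection of rank at most $k$, Lemma 4 would give $\Theta_0\to P\Theta_0\to F$ for some $F\in\mathcal F$. This is impossible, so $\overline r_k(\Theta_0)\ge1$. Therefore
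$$\underline r_n(\Theta)\ge r(\Theta_0)\ge1/\mu_k'' .$$
Hence $\lim\mu_n\le(1+2\eta)\mu_k''$. Let $\eta\to0$ and $k\to\infty$. ∎

## 4. Bounds for the constant

### 4.1. An upper bound

The proof of the next lemma starts with a uniform version of the improvement found in [16].

**LEMMA 7.** *We have $\mu_2<\mu^*$.*

*Proof.* Normalize by $A=1$. Then $\overline r_2\le1$ and $\underline r_2\ge1/\mu^*$ by Lemma 1. Since $\mu^*>1$, it suffices to prove that, for any sequence of normalized problems,
$$\overline r_2(\Theta_n)\to1\quad\text{implies}\quad\limsup\underline r_2(\Theta_n)\ge1. \tag{4.1}$$

For one problem, put $\omega(t)=\sup\{l:(l,\theta)\in\Theta^\circ,\ |\theta|\le t\}$ and take $h,b,c$ from Lemma 1. We claim that for $t,\delta>0$,
$$\omega(t)\le(|h|-\delta)t\quad\text{implies}\quad\overline r_2\le1-c(t,\delta), \tag{4.2}$$
where $c(t,\delta)>0$ does not depend on the problem.

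Under this hypothesis, $\Theta^\circ$ misses the open convex set $\{l>(|h|-\delta)\max(t,|\theta|)\}$. Separation as in Lemma 1 gives an affine estimate $Y'=\langle h',X\rangle+c'$ with $|h'|\le|h|-\delta$ and bias at most $t$. Let $Y=\langle h,X\rangle+c$, $Z=Y-Y'$, and $\lambda=2/\delta^2$. Then
$$|\mathbf EZ|\le1+t,\qquad \operatorname{Var}Z\le4,\qquad \operatorname{Cov}(Y,Z)\ge\delta^2 .$$
Consequently,
$$\mathbf E(Y-l)e^{\lambda Z}=\big(\mathbf EY-l+\lambda\operatorname{Cov}(Y,Z)\big)\mathbf Ee^{\lambda Z}\ge e^{-\lambda(1+t)},$$
while $\mathbf Ee^{2\lambda Z}\le e^{2\lambda(1+t)+8\lambda^2}$. The estimate $Y-\tau e^{\lambda Z}$ with a small $\tau=\tau(t,\delta)>0$ proves (4.2).

We turn to (4.1). Choose $(l_n,\theta_n)\in\Theta_n^\circ$ with $l_n/\sqrt{1+|\theta_n|^2}\to1$. If $|\theta_n|$ tends to $0$ or $\infty$ along a subsequence, the risks of the corresponding segments tend to $1$. So assume $|\theta_n|\to t_0\in(0,\infty)$. Put $e_n=\theta_n/|\theta_n|$, $b=(1+t_0^2)^{-1/2}$, and $d=t_0b$. From $l_n\le b_n+\langle h_n,\theta_n\rangle$ and $b_n^2+|h_n|^2\le1$ we get
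$$|h_n-de_n|\to0,\qquad l_n\to b+dt_0 .$$

By (4.2), $\liminf\omega_n(t)\ge dt$ for every fixed $t$. Hence there are $t_n\to\infty$ and points $t_n(l_n',\theta_n')\in\Theta_n^\circ$ with $|\theta_n'|\le1$ and $l_n'\ge d-o(1)$. Since $l_n'\le b_n/t_n+\langle h_n,\theta_n'\rangle$, we have $l_n'\to d$ and $|\theta_n'-e_n|\to0$.

By convexity, $\Theta_n$ contains a translate of
$$\{\pm(1-t_n^{-1/2})(l_n,\theta_n)+s(l_n',\theta_n'):\ |s|\le t_n^{1/2}\}.$$
These sets approximate every finite subset of the pair of lines $\{(\pm b+ds,\ se_n):s\in\mathbf R\}$. That pair has risk at least $b^2+d^2=1$: take a symmetric random sign and an independent Gaussian $s$ with large variance. Facts (a) and (d) now give (4.1). ∎

### 4.2. A lower bound

We construct problems in which a quadratic statistic is useful, although no fixed number of linear statistics can replace it. The construction has a small parameter $\kappa$ and an even depth $J$. Constants $c,C$ do not depend on $\kappa$, $J$, or $k$.

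*A plane problem.* For $a>0$ let
$$R(l,t)=\mathbf E\big(l-\tanh(a(t+\xi))\big)^2,\qquad R_0=R(1,a)=R(-1,-a).$$
As $a\to0$, the function $R(s,as)$ tends to $s^2$ in $C^2[-1,1]$. Fix $a$ so small that its second derivative is at least $1$.

Let $G=\tanh(a(a+\xi))$. Symmetrizing the density of $a+\xi$ gives $\mathbf E(G-G^2)(1-G^2)=0$. So at $(1,a)$,
$$R_l=2\mathbf E(1-G)>0,\quad R_{ll}=2,\quad R_{lt}=-2a\mathbf E(1-G^2),\quad R_{tt}=2a^2\mathbf E(1-G^2)^2 .$$
The Hessian has determinant $4a^2\operatorname{Var}(G^2)>0$. Thus near $(1,a)$ the function $R$ is strongly convex, and the curve $R=R_0$ is a smooth graph over the $t$-axis.

Put
$$m_j=4^{j+20},\qquad n_j=m_j^{13},\qquad \kappa_j=\kappa m_j^{-3},\qquad N=2n_0 .$$
Fix distinct numbers $t_1,\dots,t_N$ with sum zero. Let $v_i$ be the point of that curve with $t=a+\kappa^2t_i$, and let $v_0=(-1,-a)$. For small $\kappa$ and all probability weights $p_0,\dots,p_N$,
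$$R\Big(\sum p_iv_i\Big)\le R_0-c\kappa^4\sum_{i\ne i'}p_ip_{i'}\le R_0-c\kappa^4(1-\max p_i). \tag{4.3}$$
To see this, apply strong convexity near $(1,a)$ to the weighted mean $\bar v$ of $v_1,\dots,v_N$. Then use strong convexity along $[v_0,\bar v]$, which holds for small $\kappa$ by the choice of $a$.

*Links.* Let $m=m_j$ and let $\mathbf F$ be the field with $2m$ elements. Choose disjoint $U,V\subset\mathbf F$ with $|U|=m/4^{13}$ and $|V|=m$. Let $f_s$, $s\in\mathbf F$, enumerate the rows of a Hadamard matrix of order $m$ and their negatives. Let $g_s$ enumerate the coordinate vectors of $\mathbf R^m$ multiplied by $\pm\sqrt m$. Arrange that $f_{s+1}=-f_s$ and $g_{s+1}=-g_s$.

Each affine function $u:\mathbf F\to\mathbf F$ defines a *word*
$$\big((f_{u(s)})_{s\in U},\ (g_{u(s)})_{s\in V}\big).$$
A *$j$-link* is a pair $(x,y)\in\mathbf R^{n_j}\times\mathbf R^{n_{j+1}}$ formed by concatenating the first parts, and the second parts, of any $4^{13}m^{11}$ words.

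Write $[\cdot,\cdot]$ for the inner product divided by the dimension. Any two $j$-links satisfy
$$\big|[x,x']-[y,y']\big|\le2\cdot4^{13}/m_j . \tag{4.4}$$
It is enough to check this for single words. If $u-u'$ is constant, the two normalized products are equal. Otherwise $u-u'$ takes each of the values $0$ and $1$ once, and the products are bounded in absolute value by $1/|U|$ and $1/|V|$.

*The class.* Let $e_1,\dots,e_N$ be the signed unit coordinate vectors of $\mathbf R^{n_0}$. Consider points
$$(l,\theta),\qquad\theta=(t,\kappa_0z_0,\dots,\kappa_Jz_J),\qquad z_j\in\mathbf R^{n_j},$$
of the following types:

- type $i\ge1$: $(l,t)=v_i$, $z_0=\sqrt{n_0}\,e_i$, and $(z_j,z_{j+1})$ is a $j$-link for each odd $j<J$;
- type $0$: $(l,t)=v_0$, $z_J=0$, and $(z_j,z_{j+1})$ is a $j$-link for each even $j<J$.

Let $\Theta_J$ be their convex hull. Write the observation as $(X_*,X_0,\dots,X_J)$.

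**LEMMA 8.** *For small $\kappa$ and every even $J$, we have $r(\Theta_J)\le R_0-c\kappa^4$.*

*Proof.* Let $Q(z,z')=\sum_{j=0}^J(-1)^j[z_j,z_j']$. For two points of positive types $i,i'$, summing (4.4) gives $|Q-\langle e_i,e_{i'}\rangle|\le1/10$. For two points of type $0$ it gives $|Q|\le1/10$.

Suppose that exactly one point has type $0$. At each level $j<J$, one of the two vectors has entries $\pm1$. The other has mean absolute entry $m_{j-1}^{-1/2}$, or $n_0^{-1/2}$ if $j=0$. So again $|Q|\le1/10$. By bilinearity, a convex combination giving total weight $p_i$ to type $i$ satisfies
$$\Big|Q(z,z)-\big|\textstyle\sum_{i\ge1}p_ie_i\big|^2\Big|\le1/10. \tag{4.5}$$

The statistic
$$W=\sum_{j=0}^J(-1)^j\frac{|X_j|^2-n_j}{n_j\kappa_j^2}-\frac12$$
is independent of $X_*$. Its mean is $Q(z,z)-\frac12\in[-1,1]$. Its variance is at most $6\sum(n_j\kappa_j^4)^{-1}\le\kappa^{-4}$.

Put $B(l,t)=l-\mathbf E\tanh(a(t+\xi))$ and $B_0=B(1,a)=-B(-1,-a)>0$. For $\tau>0$, the estimate $\tanh(aX_*)+\tau\kappa^4W$ has risk at most
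$$R(l,t)-2\tau\kappa^4B(l,t)\,\mathbf EW+2\tau^2\kappa^4 .$$

Fix a small $\gamma>0$. If $\max p_i\ge1-\gamma$, then (4.5) and continuity of $B$ give $B\,\mathbf EW\ge B_0/8$. By (4.3), the risk is then at most $R_0-(\tau B_0/4-2\tau^2)\kappa^4$. Otherwise, (4.3) and $|B|\le3$ bound the risk by $R_0-(c\gamma-6\tau-2\tau^2)\kappa^4$. It remains to fix a small $\tau$. ∎

For the opposite bound we need two facts about the squared Hellinger distance $\mathcal H^2=\int(\sqrt p-\sqrt{p'})^2$.

**LEMMA 9.** (i) *Let $\zeta,\zeta'$ be centered vectors independent of $\xi$. Suppose that $|\zeta|^2\le s\le\frac12$ and that $\zeta'$ is Gaussian with $\mathbf E|\zeta'|^2\le s$. Then, with the Hilbert–Schmidt norm,*
$$\mathcal H^2(\zeta+\xi,\zeta'+\xi)\le C\big(\|\operatorname{Cov}\zeta-\operatorname{Cov}\zeta'\|^2+s^3\big).$$

(ii) *Consider two laws of a pair $(Z,Y)$ with $|Z|\le1$, and let $\psi(Y),\psi'(Y)$ be the conditional means of $Z$. Under either law, $\mathbf E(\psi-\psi')^2\le32\,\mathcal H^2$.*

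*Proof.* (i) Let $f,f'$ be the densities with respect to the law of $\xi$. Jensen's inequality gives $f\ge e^{-s/2}$. Expansion in Hermite polynomials gives
$$\mathcal H^2\le e^{s/2}\,\mathbf E(f(\xi)-f'(\xi))^2=e^{s/2}\sum_{q\ge2}\frac{\|\mathbf E\zeta^{\otimes q}-\mathbf E\zeta'^{\otimes q}\|^2}{q!}.$$
Here $\|\mathbf E\zeta^{\otimes q}\|^2\le s^q$. The Gaussian moment tensor vanishes for odd $q$, and for even $q$ its squared norm is at most $((q-1)!!)^2s^q\le q!\,s^q$. Sum over $q\ge3$.

(ii) Let $p,p'$ be the joint densities, and let $\bar p(y)$ be the sum of the two marginal densities of $Y$. Then
$$\bar p\,(\psi-\psi')=\int(2z-\psi-\psi')(p-p')\,dz .$$
The Cauchy–Schwarz inequality gives $\bar p\,(\psi-\psi')^2\le32\int(\sqrt p-\sqrt{p'})^2dz$. Integrate over $y$. ∎

**LEMMA 10.** *For small $\kappa$, every $k$, and all even $J\ge J(k,\kappa)$, we have $\overline r_k(\Theta_J)\ge R_0-C\kappa^6$.*

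*Proof.* Define a prior as follows. Let $\chi$ be a symmetric random sign. Take type $0$ if $\chi=-1$, and a uniformly chosen type $i\ge1$ if $\chi=1$. Choose all words independently and uniformly.

We compare the law of $(\chi,X)$ with a reference law. Under the reference law the blocks are independent given $\chi$, with $X_*\sim\mathcal N(a\chi,1)$ and $X_j\sim\mathcal N(0,(1+\kappa_j^2)I)$, except that $X_J\sim\mathcal N(0,I)$ when $\chi=-1$.

The values of a random affine function at two distinct points are independent and uniform. Hence a random word is centered and has identity covariance. After multiplication of its parts by $\kappa_j$ and $\kappa_{j+1}$, its squared norm is at most $2\kappa^2m_j^{-4}$. By Lemma 9(i) and subadditivity of $\mathcal H^2$ over products, all the words together contribute at most
$$C\sum_jm_j^{11}(\kappa^2m_j^{-4})^3\le C\kappa^6 .$$

For $\chi=1$ we must also compare the centered vector $(\kappa^2t_i,\kappa_0\sqrt{n_0}\,e_i)$ with $(0,\kappa_0\xi')$. Here $s=O(\kappa^2)$ and the covariances differ by $O(\kappa^3)$. So the squared Hellinger distance to the reference law is $O(\kappa^6)$.

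Any $k$ linear statistics are functions of $Y=(X_*,X_0,\dots,X_{J-1},PX_J)$ for some $P$ of rank at most $k$. The two reference laws of $PX_J$ are at squared Hellinger distance at most $Ck\kappa_J^4$, which is below $\kappa^6$ for large $J$. Thus the law of $(\chi,Y)$ is at squared distance $O(\kappa^6)$ from a law under which the conditional mean of $\chi$ is $\tanh(aX_*)$. Lemma 9(ii) gives
$$\mathbf E\big(\mathbf E[\chi\mid Y]-\tanh(aX_*)\big)^2\le C\kappa^6. \tag{4.6}$$

The difference $l-\chi$ vanishes when $\chi=-1$. Given $\chi=1$, it is a function of $i$ of size $O(\kappa^2)$, with mean $O(\kappa^4)$ because $\sum t_i=0$. Only $(X_*,X_0)$ carries information about $i$, and its mean is within $O(\kappa)$ of a fixed vector. Apply Lemma 9(ii) to $(l-1)/(C\kappa^2)$, comparing with the law under which this mean equals the fixed vector. We obtain
$$\mathbf E\big(\mathbf E[l-\chi\mid Y]\big)^2\le\mathbf E\big(\mathbf E[l-\chi\mid X,\chi]\big)^2\le C\kappa^6. \tag{4.7}$$

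The estimate $\tanh(aX_*)$ has risk exactly $R_0$ on the support of the prior. By (4.6) and (4.7), the Bayes risk based on $Y$ is
$$R_0-\mathbf E\big(\mathbf E[l\mid Y]-\tanh(aX_*)\big)^2\ge R_0-C\kappa^6 .\qquad∎$$

*Proof of Theorem 1.* Fix $\kappa$ small enough. Lemmas 8 and 10 give, for every $k$,
$$\mu_k''\ge\frac{R_0-C\kappa^6}{R_0-c\kappa^4}>1 .$$
The remaining assertions are Lemmas 6 and 7. ∎

## 5. The minimax risk over $l_p$-bodies

### 5.1. Proof of Theorem 3

Write $\|\theta\|_a=(\sum|a_j\theta_j|^p)^{1/p}$. Discard the coordinates with $s_j=0$, normalize $s$ so that $r(\Theta)=1$, and let $\eta\le1/4$. Put $c_j=a_j|s_j|^{1-2/p}$. For the restriction $s_I$ of $s$ to a set of indices $I$,
$$\|s_I\|_a^p=\sum_Ic_j^ps_j^2,\qquad \sum_I|s_j/a_j|^q=\sum_Ic_j^{-q}s_j^2. \tag{5.1}$$

Let $I_-=\{j:c_j\le\eta^2\}$ and $I_+=\{j:c_j>\eta^{-3}\}$. Subscripts $\pm$ denote restrictions to these sets. Split the other indices into $n=O(\eta^{-1}\log(1/\eta))$ blocks, on each of which $c_j$ varies by a factor of at most $1+\eta$. By (5.1), the vector $s_-$ and the block vectors $s_I$ belong to $l_2$.

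Let $P$ project onto the span of the block vectors. On each block it preserves $L$. By (5.1) and Hölder's inequality, it increases $\|\cdot\|_a$ there by a factor of at most $1+\eta$. Put
$$K=\{(L(\theta),P\theta):\ \theta\in l_2,\ \|\theta\|_a\le1,\ \theta_-=0\}.$$
Adding the independent unbiased estimate $\langle s_-,X\rangle$ of $L(\theta_-)$ to an estimate for $K$ gives
$$\overline r_{n+1}(\Theta)\le|s_-|^2+r(K). \tag{5.2}$$

We next find a set $K'\subset(1+\eta)\Theta$, of dimension at most $n+1$ and vanishing on $I_-$, with
$$r(K')\ge r(K)-C\eta. \tag{5.3}$$
Let $B=(\sum_{I_+}c_j^{-q}s_j^2)^{1/q}$, so that $|L(\theta_+)|\le B\|\theta_+\|_a$. In both cases below, $\theta$ ranges as in the definition of $K$.

If $B<\eta$, take $K'=\{(L(P\theta),P\theta)\}$. Then $\sqrt{r(K')}\ge\sqrt{r(K)}-\eta$.

If $B\ge\eta$, let $v_j=B^{1-q}c_j^{-q}s_j$ on $I_+$ and $v_j=0$ elsewhere. Then
$$\|v\|_a=1,\qquad L(v)=B,\qquad |v|^2\le B^2(\eta^3/B)^q\le B^2\eta^2 .$$
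Lemma 1 gives $B^2\le\frac54(1+|v|^2)$, so $|v|\le2\eta$. Take
$$K'=\{(L(\theta),\ P\theta+B^{-1}L(\theta_+)v)\}.$$
The additional observation along $v$ has law $\mathcal N(t,1)$ with $|t|\le2\eta$. All these laws dominate $1-C\eta$ times one fixed probability law. Hence $r(K')\ge(1-C\eta)r(K)$.

In both cases $K'\subset(1+\eta)\Theta$, so $r(K')\le(1+\eta)^2$, and (5.3) follows for small $\eta$.

Finally, by the Van Trees bound in [7, Lemma 5], the segment $\{ts_-:|t|\le\tau\}$ has risk at least
$$\frac{|s_-|^4}{|s_-|^2+\pi^2\tau^{-2}}\ge|s_-|^2-\pi^2\tau^{-2}.$$
We have $\|s_-\|_a\le\eta^2|s_-|^{2/p}$. For $s_-\ne0$, taking $\tau=1/\|s_-\|_a$ in the left-hand side and using $r(\Theta)=1$ shows that $|s_-|\le2$. Thus $\|s_-\|_a\le4\eta^2$.

It follows that $\Theta$ contains the sum of $(1+\eta)^{-2}K'$ and the segment with $\tau=1/(8\eta)$. The two summands use disjoint coordinates, so their Bayes risks add under independent priors. Therefore
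$$\underline r_{n+2}(\Theta)\ge(1+\eta)^{-4}r(K')+|s_-|^2-64\pi^2\eta^2 .$$
Together with (5.2) and (5.3), this gives $\overline r_{n+2}\le\underline r_{n+2}+C\eta$. Since $\underline r_{n+2}\ge4/5$, replacing $\eta$ by a small absolute multiple of it proves the theorem. ∎

### 5.2. The fractional derivative over the Sobolev class

Return to (1.1) with $s_j=j^{-1/2}$ and $\sum(\pi j)^{2\beta}\theta_j^2\le P_0$. By [7, Theorem 2], the minimax risk is $O(\varepsilon^2\log(1/\varepsilon))$. Apply Theorem 3 with $p=2$, $a_j=\varepsilon(\pi j)^\beta/\sqrt{P_0}$, and $\eta=\log^{-2}(1/\varepsilon)$.

The upper and lower bounds then differ by $o(\varepsilon^2)$. Thus some function of $O(\log^3(1/\varepsilon))$ block sums $\sum_{j\in I}X_j/\sqrt j$ is minimax to the second order, and a subfamily of dimension $O(\log^3(1/\varepsilon))$ gives the matching lower bound.
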